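# Pointwise Functional Variation and Tight Regret Bounds for Smooth Losses on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

#### Abstract

This note asks whether regret bounds in terms of the functional variation $\sum_t\max_x|f_t(x)-f_{t+1}(x)|$ survive when the maximum is moved outside the sum. We consider $T$ convex, 1-smooth, $[0,1]$-valued losses on the Euclidean unit ball of $\mathbb R^d$, whose total variation at each single point is at most a known $W\ge1$. The minimax *static* regret is $\Theta(\min\{\sqrt T,\ \min\{d,T\}^{1/4}\sqrt W\})$, with absolute constants. The lower bound holds even if every loss is revealed in full. The upper bound needs only the value and gradient at the played point.

For fully revealed losses, $W\le T$, and path variation at most $P\ge1$, the minimax *dynamic* regret is $\min\{P,\ W^{1/(d+1)}P^{d/(d+1)},\ W^{2/(d+2)}T^{d/(d+2)}\}$, up to factors depending only on $d$. In particular, a dynamic bound of order $\sqrt{WP}$ is impossible for every $d\ge2$.

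## 1 Introduction

Yang [14] analyzed an online version of Nesterov's method and bounded its static and dynamic regret by the functional variation of the losses. This measure, introduced in [3] and used since in [4, 12], charges each round for the largest change anywhere in the domain. The per-round tracking bounds of [9] also use the largest change. The charge can be wasteful, because the location of that change may differ from round to round while every fixed action sees almost no change. Indeed, the proof in [14] evaluates each change at only one point. It is therefore natural to ask how much of the two bounds remains if we only assume that *each fixed action* has small total variation.

For finitely many experts, static bounds of this kind are known [7, 11]. Running the method of Steinhardt and Liang [11] on a net of the ball gives regret $O(\sqrt{dW\log T}+d\log T)$, where $W$ bounds the variation at each point. This requires the full loss functions. We know of no matching lower bound for smooth convex losses under this measure.

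We determine the minimax rates for bounded smooth convex losses on the Euclidean ball. For static regret, the square-root dependence on the variation survives. The price is a factor of exactly $\min\{d,T\}^{1/4}$, up to absolute constants, until the regret reaches $\sqrt T$. Thus the regret is independent of the horizon in fixed dimension, while in high dimension bounded variation at every point still allows regret of order $T^{1/4}$. For dynamic regret with full information, the square-root bound survives in dimension one and in no other.

The static lower bound confines the gradient noise to a thin tube around the comparator, which narrows as the comparator is revealed. The upper bound combines a Landau-type inequality for families of functions with a perturbed leader method that suppresses small changes of the gradient.

Several ingredients come from earlier work:

- optimism [6, 10], and penalizing a point for its own prediction errors [7, 11];
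- perturbed leaders and their analysis by smoothing and change of measure [8, 2, 1];
- using negative Bregman divergences to transfer gradients to the comparator [13];
- converting averaged variation into uniform variation at a dimension-dependent cost, as done in [5] for strongly convex losses with noisy feedback.

## 2 Preliminaries and Notations

Let $\Omega$ be the closed unit ball of $\mathbb R^d$ in the Euclidean norm $\|\cdot\|$, and let $e_1,\dots,e_d$ be the standard basis. The letters $c,C$ denote positive absolute constants that may change between occurrences.

In round $t$ the learner plays $x_t\in\Omega$ and pays $f_t(x_t)$. With *first-order feedback* it then observes $f_t(x_t)$ and $\nabla f_t(x_t)$. With *full information* it observes the function $f_t$. A lower bound under full information also applies to the model of [14], where one gradient is queried at a point of the learner's choice.

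Let $x_t^*$ be the minimizer of $f_t$ on $\Omega$ of least norm. The static and dynamic regrets are

$$\mathcal R_T^s=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\Omega}\sum_{t=1}^Tf_t(u),\qquad \mathcal R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

The functional, gradient and path variations are

$$V_T^f=\sum_{t<T}\max_{x\in\Omega}|f_t(x)-f_{t+1}(x)|,\qquad V_T^g=\sum_{t<T}\max_{x\in\Omega}\|\nabla f_t(x)-\nabla f_{t+1}(x)\|^2,\qquad V_T^p=\sum_{t<T}\|x_t^*-x_{t+1}^*\|.$$

We study the *pointwise functional variation*

$$W_T=\max_{x\in\Omega}\sum_{t<T}|f_t(x)-f_{t+1}(x)|.\tag{1}$$

Clearly $W_T\le V_T^f$, and the gap can be large. Every pointwise monotone sequence of $[0,1]$-valued losses has $W_T\le1$. The proof of Theorem 2 produces sequences with $W_T\le1$ and $V_T^f$ of order $T^{d/(d+2)}$.

Table 1 compares the known bounds with ours. The static bound of [14] is $2\sqrt{\gamma R(B+V_T^f)}$, where $B$ bounds the losses and $R$ bounds the Bregman divergence. It requires $\gamma\ge(B+V_T^f)/R$, so it grows linearly for large $V_T^f$. On the ball, the rate $\sqrt{V_T^f}$ is nevertheless valid: Lemma 2 below gives $V_T^g\le28V_T^f$, and the $O(\sqrt{1+V_T^g})$ bound of [6] applies.

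| Regret | Reference | Bound | Feedback |
|---|---|---|---|
| static | [14] | $O(V_T^f)$ | gradient |
| static | [6] with Lemma 2 | $O(\sqrt{V_T^f})$ | gradient |
| static | [11] on a net | $O(\sqrt{dW\log T}+d\log T)$ | full |
| static | Theorem 1 | $\Theta(\min\{\sqrt T,\ \min\{d,T\}^{1/4}\sqrt W\})$ | first-order or full |
| dynamic | [14] | $O(\sqrt{V_T^fV_T^p}+V_T^f)$ | gradient |
| dynamic | [4, 15] | $O(\min\{V_T^f,V_T^p\})$ | full |
| dynamic | Theorem 2 | $\Theta_d(\min\{P,\ W^{\frac1{d+1}}P^{\frac d{d+1}},\ W^{\frac2{d+2}}T^{\frac d{d+2}}\})$ | full |

Table 1: Regret bounds under Assumptions 1 and 2, with $W_T\le W\le T$ and $V_T^p\le P$. All variation quantities in the bounds are taken to be at least one.

We make the following assumptions throughout.

**Assumption 1.** Each $f_t$ maps $\Omega$ into $[0,1]$.

**Assumption 2.** Each $f_t$ is convex on $\Omega$, and $\|\nabla f_t(x)-\nabla f_t(y)\|\le\|x-y\|$ for all $x,y\in\Omega$.

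By rescaling, this covers $L$-smooth losses with values in $[0,LD^2]$ on a ball of radius $D$. Nothing is assumed outside $\Omega$. Convexity and Assumption 1 give $\|\nabla f_t(0)\|\le1$, so $\|\nabla f_t\|\le2$ on $\Omega$. Online gradient descent therefore has static regret $O(\sqrt T)$ [16].

## 3 Regret Bounds under Pointwise Variation

We first describe the method that attains the static rate. We then state the two theorems and prove them.

### 3.1 An Optimistic Perturbed Leader Method

The method replaces each loss by its tangent function $\ell_t$ and predicts that $\ell_t$ will equal $\ell_{t-1}$. It penalizes every point by the absolute errors of these predictions at that point. It plays the mean of the leader under a Gaussian perturbation.

**Algorithm 1** Optimistic Perturbed Leader with Absolute Penalties

1. **Input:** $\eta>0$, $\sigma\ge0$, $\mu\in[0,1]$. Set $\ell_0=0$ and $G_0(x)=\|x\|^2/(2\eta)$.
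2. **For** $t=1,\dots,T$:
   - With $Z\sim N(0,I_d)$, play
   $$x_t=\mathbb E\Big[\arg\min_{x\in\Omega}\ G_{t-1}(x)+\ell_{t-1}(x)+\sigma\langle Z,x\rangle\Big].$$
   - Set $g_t=\nabla f_t(x_t)$ and $\ell_t(x)=f_t(x_t)+\langle g_t,x-x_t\rangle$.
   - Update $G_t=G_{t-1}+\ell_t+\mu|\ell_t-\ell_{t-1}|$.

The method is deterministic. We make no claim about its running time. Given a budget $W\ge1$, put

$$n=\min\{d,T\},\qquad M=n^{1/4}\sqrt W,\qquad \theta=\min\{1,M/\sqrt n\}.$$

For a small absolute constant $\eta_0$, choose

$$\eta=\frac{\eta_0}M,\qquad(\sigma,\mu)=\begin{cases}(0,0)&\text{if }T\le d,\\[2pt] \big(M/\sqrt d,\ \theta\sqrt d/(4M)\big)&\text{if }T>d.\end{cases}\tag{2}$$

When $T\le d$, the actions depend on the gradients only.

### 3.2 Static and Dynamic Regret Bounds

**Theorem 1.** (Minimax Static Regret) Let $d,T\ge1$ and $W\ge1$. Consider sequences that satisfy Assumptions 1 and 2 and $W_T\le W$.

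(a) On every such sequence, Algorithm 1 with the parameters (2) has $\mathcal R_T^s\le C\min\{d,T\}^{1/4}\sqrt W$.

(b) For every randomized learner with full information, there is a fixed such sequence with

$$\mathbb E\,\mathcal R_T^s\ge c\min\big\{\sqrt T,\ \min\{d,T\}^{1/4}\sqrt W\big\}.$$

Hence the better of Algorithm 1 and online gradient descent is minimax optimal up to an absolute constant.

**Theorem 2.** (Minimax Dynamic Regret with Full Information) Let $1\le W\le T$ and $P\ge1$. Consider sequences that satisfy Assumptions 1 and 2, $W_T\le W$ and $V_T^p\le P$. Put

$$Q=\min\big\{P,\ W^{\frac1{d+1}}P^{\frac d{d+1}},\ W^{\frac2{d+2}}T^{\frac d{d+2}}\big\}.$$

(a) On every such sequence, the rule $x_{t+1}=x_t^*$ has $\mathcal R_T^d\le CQ$.

(b) For every randomized learner with full information, there is a fixed such sequence with $\mathbb E\,\mathcal R_T^d\ge c_dQ$, where $c_d>0$ depends only on $d$.

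The proofs use five lemmas. Lemmas 1 and 5 are elementary and are proved in the appendix.

**Lemma 1.** If $f$ satisfies Assumption 2, then for all $x,u\in\Omega$,

$$f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge\tfrac1{16}\|\nabla f(u)-\nabla f(x)\|^3.$$

The next lemma limits how many functions can have a large gradient at one point. For $N=1$ it is a form of Landau's inequality.

**Lemma 2.** Let $h_1,\dots,h_N$ have 2-Lipschitz gradients on $\Omega$, and suppose $\sum_i|h_i(x)|\le A$ for every $x\in\Omega$. If $u\in\Omega$ and $b\in[0,4]$ satisfy $\|\nabla h_i(u)\|\ge b$ for all $i$, then

$$Nb^2\le28A\sqrt{\min\{d,N\}}.$$

*Proof of Lemma 2.* Assume $b>0$. Put $r=b/8$, $u'=(1-r)u$ and $w_i=\nabla h_i(u)/\|\nabla h_i(u)\|$. The ball of radius $r$ around $u'$ lies in $\Omega$ and within distance $2r$ of $u$. On this ball, $\langle\nabla h_i,w_i\rangle\ge b-4r=b/2$.

Let $m\le\min\{d,N\}$ be the dimension of the span of the $w_i$, and let $U$ be uniform on the unit sphere of that span. The variable $S=\langle U,w_i\rangle$ has $\mathbb ES^2=1/m$ and $\mathbb ES^4\le3/m^2$. Hölder's inequality gives

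$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2},\tag{3}$$

so $\mathbb E|S|\ge1/\sqrt{3m}$.

The reflection $U'=U-2Sw_i$ has the same law as $U$. Integrating along the chord between the two points gives

$$|h_i(u'+rU)-h_i(u'+rU')|\ge br|S|.$$

Therefore $\mathbb E|h_i(u'+rU)|\ge b^2/(16\sqrt{3m})$. Sum over $i$ and use $16\sqrt3<28$. ∎

For a continuous, $1/\eta$-strongly convex function $F$ on $\Omega$, write

$$F_Z=F+\sigma\langle Z,\cdot\rangle,\qquad\Phi(F)=\mathbb E\min_\Omega F_Z,\qquad\bar x(F)=\mathbb E\arg\min_\Omega F_Z.$$

An affine change of slope $a$ normally costs $O(\eta a^2)$ in stability. The perturbation and the penalty together make this cost cubic for small $a$.

**Lemma 3.** Let $\lambda$ be affine with $\|\nabla\lambda\|=a$. Then

$$\Phi(F+\lambda+\mu|\lambda|)\ge\Phi(F)+\lambda(\bar x(F))-C\eta a^2\min\Big\{1,\frac a{\mu\sigma}\Big\},$$

where the minimum is read as 1 if $\mu\sigma=0$.

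*Proof of Lemma 3.* The case $a=0$ is immediate, so let $a>0$. For $p\in[0,2]$, let $X_p$ minimize $F_Z+p\lambda$ on $\Omega$, and put $Y_p=\lambda(X_p)$. Comparing the optimality of two such minimizers shows that $Y_p$ is nonincreasing in $p$. By strong convexity, adding a linear function of slope $v$ moves the minimizer by at most $\eta\|v\|$. In particular, $0\le Y_0-Y_2\le2\eta a^2$.

For each value of $Z$, take $p=1+\mu\operatorname{sign}(Y_0)$. Since $\lambda+\mu|\lambda|\ge p\lambda$,

$$\begin{aligned}\min_\Omega(F_Z+\lambda+\mu|\lambda|)&\ge F_Z(X_p)+pY_p\\&\ge\min_\Omega F_Z+Y_0+\mu|Y_0|-2(Y_0-Y_2).\end{aligned}$$

Also $\mathbb EY_0=\lambda(\bar x(F))$. It remains to bound $2\mathbb E(Y_0-Y_2)-\mu\mathbb E|Y_0|$. This quantity is at most $4\eta a^2$, which suffices if $a>\mu\sigma$.

Suppose $a\le\mu\sigma$, and put $\epsilon=2a/\sigma\le2$. Let $\zeta=\langle Z,\nabla\lambda\rangle/a$, and condition on the component of $Z$ orthogonal to $\nabla\lambda$. Then $\zeta$ is standard normal, $Y_0=y(\zeta)$ and $Y_2=y(\zeta+\epsilon)$, where $y$ is $\eta\sigma a$-Lipschitz.

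Set $\tilde y=y(\zeta)-\mathbb Ey(\zeta)$ and $\xi=1-e^{\epsilon\zeta-\epsilon^2/2}$, so that $\mathbb E\xi=0$. A Gaussian change of measure and Hölder's inequality give

$$\mathbb E[y(\zeta)-y(\zeta+\epsilon)]=\mathbb E[\tilde y\xi]\le\|\tilde y\|_{L^1}^{1/2}\,\|\tilde y\|_{L^2}^{1/2}\,\|\xi\|_{L^4}.$$

We have $\|\tilde y\|_{L^1}\le2\mathbb E|y(\zeta)|$ and $\|\tilde y\|_{L^2}\le\|y(\zeta)-y(0)\|_{L^2}\le\eta\sigma a$. Differentiating $\xi$ in $\epsilon$ shows that $|\xi|\le\epsilon(|\zeta|+2)e^{2|\zeta|}$, so $\|\xi\|_{L^4}\le Ca/\sigma$. Hence

$$2\mathbb E[y(\zeta)-y(\zeta+\epsilon)]\le C\sqrt{\mathbb E|y(\zeta)|\cdot\frac{\eta a^3}\sigma}\le\mu\,\mathbb E|y(\zeta)|+\frac{C^2\eta a^3}{4\mu\sigma}.$$

Averaging over the orthogonal component completes the proof. ∎

**Lemma 4.** Put $g_0=0$ and $a_t=\|g_t-g_{t-1}\|$. For every $u\in\Omega$, Algorithm 1 satisfies

$$\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big)\le\frac1{2\eta}+\sigma\sqrt d+\mu\sum_{t=1}^T|\ell_t(u)-\ell_{t-1}(u)|+C\eta\sum_{t=1}^Ta_t^2\min\Big\{1,\frac{a_t}{\mu\sigma}\Big\}.$$

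*Proof of Lemma 4.* Let $F=G_{t-1}+\ell_{t-1}$ and $\lambda=\ell_t-\ell_{t-1}$. Then $x_t=\bar x(F)$ and $G_t=F+\lambda+\mu|\lambda|$. Evaluating at the minimizer of $F_Z$ and taking expectations gives $\Phi(F)\ge\Phi(G_{t-1})+\ell_{t-1}(x_t)$. By Lemma 3,

$$\Phi(G_t)\ge\Phi(G_{t-1})+\ell_t(x_t)-C\eta a_t^2\min\Big\{1,\frac{a_t}{\mu\sigma}\Big\}.$$

Sum over $t$, and use $\Phi(G_0)\ge-\sigma\mathbb E\|Z\|\ge-\sigma\sqrt d$ and $\Phi(G_T)\le G_T(u)$. ∎

Both lower bounds use linear functions that are cut off outside a ball. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $w\in\mathbb R^d$ and $r>0$, define

$$\beta_{w,r}(y)=\langle w,y\rangle\,\chi(\|y\|/r).$$

**Lemma 5.** There is an absolute constant $K\ge1$ such that $|\beta_{w,r}|\le2r\|w\|$ and $\|\nabla^2\beta_{w,r}\|_{\rm op}\le K\|w\|/r$ in every dimension. The Hessian vanishes unless $r\le\|y\|\le2r$.

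*Proof of Theorem 1(a).* Fix $u\in\Omega$. Put $f_0=0$ and $h_t=f_t-f_{t-1}$, so that $\sum_{t=1}^T|h_t(x)|\le W+1\le2W$ on $\Omega$. Define

$$D_t=f_t(u)-\ell_t(u)\ge0,\qquad s_t=\|g_t-\nabla f_t(u)\|,\qquad b_t=\|\nabla h_t(u)\|,$$

with $D_0=s_0=0$, and let $\mathcal D=\sum_tD_t$. Then

$$\sum_t\big(f_t(x_t)-f_t(u)\big)=\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)-\mathcal D,\qquad\sum_t|\ell_t(u)-\ell_{t-1}(u)|\le2W+2\mathcal D.\tag{4}$$

Let $\psi(a)=a^2\min\{1,a/\theta\}$. If $T>d$, then $\mu\sigma=\theta/4$. If $T\le d$, we use $a^2\le\psi(a)+\theta^2$ and $T\theta^2\le M^2$. In both cases,

$$\sum_ta_t^2\min\Big\{1,\frac{a_t}{\mu\sigma}\Big\}\le M^2+4\sum_t\psi(a_t).\tag{5}$$

The function $\psi$ is nondecreasing and satisfies $\psi(3a)\le27\psi(a)$. Moreover $a_t\le b_t+s_t+s_{t-1}$, and Lemma 1 gives $\psi(s_t)\le16D_t/\theta$. Thus

$$\sum_t\psi(a_t)\le27\sum_t\psi(b_t)+C\mathcal D/\theta.\tag{6}$$

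Order the $b_t$ as $4\ge b_{(1)}\ge\dots\ge b_{(T)}$. Applying Lemma 2 to the functions with the $i$ largest values gives

$$b_{(i)}^2\le\frac{56W\sqrt{\min\{d,i\}}}i\le56\min\Big\{\frac W{\sqrt i},\frac{M^2}i\Big\}.\tag{7}$$

Let $I=M^2/\theta^2\ge1$. The terms with $i>I$ contribute

$$\sum_{i>I}\psi(b_{(i)})\le\frac{CM^3}\theta\sum_{i>I}i^{-3/2}\le\frac{CM^3}{\theta\sqrt I}=CM^2.$$

If $\theta=1$, the terms with $i\le I$ contribute at most $16I=16M^2$. If $\theta<1$, then $I=n$, and they contribute at most $112W\sqrt n=112M^2$. Therefore $\sum_t\psi(b_t)\le CM^2$.

The parameters (2) satisfy

$$\sigma\sqrt d\le M,\qquad\mu\le\tfrac14,\qquad\mu W\le\tfrac14M,\qquad M\theta=\min\{M,W\}\ge1.$$

Combining Lemma 4 with (4)–(6), we obtain

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\frac M{2\eta_0}+\frac{3M}2+\frac{\mathcal D}2+C_1\eta_0(M+\mathcal D)-\mathcal D$$

for an absolute constant $C_1$. With $\eta_0=1/(2C_1)$ the terms in $\mathcal D$ cancel, and the right side is at most $CM$. ∎

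*Proof of Theorem 1(b).* We construct a random sequence, independent of the learner, in which every outcome is admissible. A lower bound on the average regret then holds for some fixed outcome. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs.

**Case $W\le\sqrt n$.** Put $a=\sqrt W/n^{1/4}\le1$ and $u=n^{-1/2}\sum_{i\le n}\varepsilon_ie_i\in\Omega$. Let $\Pi_t$ be the orthogonal projection onto the first $t$ coordinates. For $t\le n$, define

$$q_t(x)=\frac K2\|\Pi_t(x-u)\|^2,\qquad p_t(x)=\beta_{a\varepsilon_te_t,\,a}\big(\Pi_t(x-u)\big),\qquad f_t=\frac12+\frac{q_t-p_t}{10K}.$$

For $t>n$, put $q_t=p_t=0$ and $f_t=1/2$.

By Lemma 5, $0\preceq\nabla^2(q_t-p_t)\preceq2K\Pi_t$ for $t\le n$. On $\Omega$ we also have $0\le q_t\le2K$ and $|p_t|\le2a^2\le2$. Hence Assumptions 1 and 2 hold.

To bound the variation, fix $x\in\Omega$. The sequence $q_t(x)$ is nondecreasing up to time $n$ and then drops to zero, so its total variation is at most $4K$. Let $k\in\{0,\dots,n\}$ be the last index with $\|\Pi_k(x-u)\|\le2a$. Then $p_t(x)=0$ for $t>k$, and

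$$\sum_t|p_t(x)|\le a\sum_{t\le k}|\langle e_t,x-u\rangle|\le a\sqrt n\,\|\Pi_k(x-u)\|\le2a^2\sqrt n=2W.$$

Thus $W_T\le(4K+4W)/(10K)\le W$.

For $t\le n$ we have $f_t(u)=1/2$ and $\nabla f_t(u)=-a\varepsilon_te_t/(10K)$. By convexity,

$$f_t(x_t)-f_t(u)\ge\frac a{10K}\Big(\frac1{\sqrt n}-\varepsilon_t\langle e_t,x_t\rangle\Big).$$

The functions $f_1,\dots,f_{t-1}$ depend only on $\varepsilon_1,\dots,\varepsilon_{t-1}$, so $x_t$ is independent of $\varepsilon_t$. Summing expectations gives

$$\mathbb E\,\mathcal R_T^s\ge\frac{a\sqrt n}{10K}=\frac{n^{1/4}\sqrt W}{10K}.$$

**Case $W>\sqrt n$.** Here the standard random linear losses suffice. Put $k=\lfloor\min\{T,W\sqrt n\}/n\rfloor\ge1$, and let $i(1),\dots,i(kn)$ list each of $1,\dots,n$ exactly $k$ times. Use $f_t(x)=\frac12+\frac12\varepsilon_t\langle e_{i(t)},x\rangle$ for $t\le kn$, and $f_t=\frac12$ afterwards. The variation at $x$ is at most

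$$k\sum_{i\le n}|\langle e_i,x\rangle|\le k\sqrt n\le W.$$

The learner's expected total loss is $T/2$. The best fixed point has total loss $T/2-\|S\|/2$, where $S=\sum_{t\le kn}\varepsilon_te_{i(t)}$. By (3), each of the first $n$ coordinates of $S$ has expected absolute value at least $\sqrt{k/3}$. Hence

$$\mathbb E\|S\|\ge\sqrt{kn/3}\ge\sqrt{\min\{T,W\sqrt n\}/6}.\qquad∎$$

*Proof of Theorem 2(a).* For $t\ge2$, let $h_t=f_t-f_{t-1}$, $v_t=\max_\Omega|h_t|\le1$ and $\delta_t=\|x_t^*-x_{t-1}^*\|$. Lemma 2 with $N=1$ gives $\|\nabla h_t\|\le6\sqrt{v_t}$ on $\Omega$. Since $x_{t-1}^*$ minimizes $f_{t-1}$, the regret $\rho_t$ of round $t$ satisfies

$$\rho_t\le h_t(x_{t-1}^*)-h_t(x_t^*)\le\min\{2v_t,\ 6\sqrt{v_t}\,\delta_t\}.\tag{8}$$

Let $x$ maximize $|h_t|$, and put $r=\sqrt{v_t}/24$. The ball of radius $r$ around $(1-r)x$ lies in $\Omega$ and within $2r$ of $x$, so $|h_t|\ge v_t/2$ on it. This ball occupies a fraction $r^d$ of $\Omega$. Averaging $\sum_{t\ge2}|h_t|\le W$ over $\Omega$ gives

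$$\sum_{t\ge2}v_t^{1+d/2}\le2\cdot24^d\,W.\tag{9}$$

Inequality (8) implies each of

$$\rho_t\le6\delta_t,\qquad\rho_t\le6\big(v_t^{1+d/2}\big)^{\frac1{d+1}}\delta_t^{\frac d{d+1}},\qquad\rho_t\le2v_t.$$

Summing, and applying Hölder's inequality with (9) to the last two, yields

$$\sum_{t\ge2}\rho_t\le\min\big\{6P,\ 144\,W^{\frac1{d+1}}P^{\frac d{d+1}},\ 1152\,W^{\frac2{d+2}}T^{\frac d{d+2}}\big\}.$$

The first round costs at most $1\le Q$. ∎

*Proof of Theorem 2(b).* We move the minimizer through many small cells, and spend a variation budget of order $W$ separately in each.

Let $w=\lfloor\min\{W,P\}\rfloor\ge1$, and let $J\ge0$ be the largest integer with

$$w2^{(d+1)J}\le P,\qquad w2^{(d+2)J}\le T.\tag{10}$$

Subdivide dyadically a cube of diameter 1 centered at the origin. Level $j$ has $2^{dj}$ cells of diameter $2^{-j}$. For a cell of level $J+1$ with center $z$, let $z_0=0,z_1,\dots,z_{J+1}=z$ be the centers of the cells that contain it. Then $\|z_j-z_{j-1}\|=2^{-j-1}$ and $\|z-z_j\|\le2^{-j-1}$. With $r_j=3K2^{-j}$, define

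$$H_z(x)=\frac12\|x\|^2-\sum_{j=1}^{J+1}\beta_{z_j-z_{j-1},\,r_j}(x-z_j).$$

The $j$th term depends only on the cell of level $j$. By Lemma 5, its absolute value is at most $3K4^{-j}$ and its Hessian has norm at most $1/6$. That Hessian vanishes unless $\frac56r_j\le\|x-z\|\le\frac{13}6r_j$, which holds for at most two values of $j$. Hence $\frac23I_d\preceq\nabla^2H_z\preceq\frac43I_d$.

Every cutoff equals 1 near $z$, so $\nabla H_z(z)=z-\sum_j(z_j-z_{j-1})=0$. Consequently,

$$H_z(x)-H_z(z)\ge\tfrac13\|x-z\|^2.\tag{11}$$

Visit the cells of level $J$ in depth-first order, staying $w4^J$ rounds in each. In each round, independently choose a uniformly random child of the current cell, with center $z(t)$, and set

$$f_t=\tfrac12+\kappa H_{z(t)},\qquad\kappa=\frac1{4KN_d},\qquad N_d=(12K\sqrt d+1)^d.$$

By (10), this takes at most $T$ rounds. Repeat the last loss afterwards. Since $|H_z|\le\frac12+K$ on $\Omega$, Assumptions 1 and 2 hold.

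To bound the pointwise variation, fix $x$. At each level $j$, at most $N_d$ cells have their center within $2r_j$ of $x$, and only their terms can be nonzero at $x$. A term of level $j\le J$ is switched on and off at most once. A term of level $J+1$ is active in at most $w4^J$ rounds. Therefore

$$W_T\le2\kappa N_d\Big(\sum_{j=1}^J3K4^{-j}+w4^J\cdot3K4^{-J-1}\Big)\le4\kappa KN_dw\le W.$$

By (11), the minimizer in round $t$ is $z(t)$. Within a cell it moves at most $2^{-J-1}$ per round, for a total of at most $\frac12w2^{(d+1)J}$. The moves between cells add at most $2^{dJ}-1\le\frac12w2^{(d+1)J}$. Thus $V_T^p\le P$.

During the visits, $z(t)$ is independent of $x_t$ and lies at distance $2^{-J-2}$ from its mean. By (11), each such round has expected regret at least $\kappa4^{-J}/48$. The remaining rounds have nonnegative regret, so

$$\mathbb E\,\mathcal R_T^d\ge\kappa w2^{dJ}/48.$$

If $P<W$, then $w\ge P/2\ge Q/2$. Otherwise $w\ge W/2$, and the maximality of $J$ gives

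$$w2^{dJ}\ge2^{-d}\min\big\{w^{\frac1{d+1}}P^{\frac d{d+1}},\ w^{\frac2{d+2}}T^{\frac d{d+2}}\big\}\ge2^{-d-1}Q.$$

In both cases, some fixed outcome of the construction has the claimed expected regret. ∎

**Remark 1.** The maximum in (1) cannot be replaced by the variation at the best fixed point. With $u$ as in the proof of Theorem 1(b), use the losses $\frac12-\frac14\varepsilon_t\langle e_t,x-u\rangle$ for $t\le n$, followed by the constant $\frac12$. The point $u$ minimizes their sum and sees no variation. Yet every learner has expected static regret $\sqrt n/4$.

**Remark 2.** For $T>d$, Theorem 1(a) uses the loss values. If the losses are convex and 1-smooth on all of $\mathbb R^d$, gradients alone give static regret $O\big(d^{1/4}\sqrt{W\log(2T/d)}\big)$. To see this, take $\sigma=\mu=0$ and replace Lemma 1 by the standard inequality $s_t^2\le2D_t$. Lemma 4 then bounds the regret by

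$$\frac1{2\eta}+C\eta\Big(\sum_tb_t^2+\mathcal D\Big)-\mathcal D.$$

By (7), $\sum_tb_t^2\le56W\sqrt d\,(2+\log(T/d))$, and tuning $\eta$ gives the claim. We do not know whether the logarithm is necessary without values. We also do not know whether the rate of Theorem 2 is attainable with one gradient per round.

## A Proof of Lemma 1

We first check the Baillon–Haddad inequality on $\Omega$:

$$\langle\nabla f(p)-\nabla f(x),p-x\rangle\ge\|\nabla f(p)-\nabla f(x)\|^2.\tag{12}$$

If $f$ is twice continuously differentiable, then $\nabla f(p)-\nabla f(x)=H(p-x)$, where $H$ is the average Hessian along the segment. Since $0\preceq H\preceq I_d$, we have $H^2\preceq H$, which gives (12). For general $f$, mollification gives (12) for interior points, and continuity extends it to $\Omega$.

Let $\phi(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0$ and $s=\|\nabla\phi(u)\|\le\|u-x\|$. Assume $s>0$, and let $p$ be the point of the segment $[x,u]$ at distance $s/2$ from $u$. Then $\|\nabla\phi(p)\|\ge s/2$. By convexity, (12) and $\|p-x\|\le2$,

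$$\phi(u)\ge\langle\nabla\phi(p),u-p\rangle=\frac{s/2}{\|p-x\|}\langle\nabla\phi(p),p-x\rangle\ge\frac s4\cdot\frac{s^2}4.\qquad∎$$

## B Proof of Lemma 5

The function $\beta_{w,r}$ is linear for $\|y\|\le r$ and zero for $\|y\|\ge2r$, and $0\le\chi\le1$. This gives the bound on its value and the claim about where its Hessian vanishes.

Let $X(y)=\chi(\|y\|/r)$ and $\kappa_0=\max\{1,\|\chi'\|_\infty,\|\chi''\|_\infty\}$. On the annulus $r\le\|y\|\le2r$, we have $\|\nabla X\|\le\kappa_0/r$. The eigenvalues of $\nabla^2X$ are $\chi''/r^2$ in the radial direction and $\chi'/(r\|y\|)$ in the others, so $\|\nabla^2X\|_{\rm op}\le\kappa_0/r^2$. Since

$$\nabla^2\beta_{w,r}=w\,\nabla X^\top+\nabla X\,w^\top+\langle w,y\rangle\nabla^2X,$$

the Hessian bound holds with $K=4\kappa_0$. ∎
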